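# Sharp local convergence bounds for adaptive regularized least-squares methods with non-Lipschitz Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive regularized methods ARQ and ARC for nonlinear least-squares are known to converge quadratically to zero-residual solutions satisfying an error bound, provided that the Jacobian is Lipschitz continuous. This paper determines how far the last hypothesis can be relaxed when the regularization parameter is bounded away from zero. For a $\nu$-Hölder Jacobian, superlinear convergence is guaranteed if and only if $\nu>\sqrt2-1$ for ARQ and $\nu>\sqrt{3/2}-1$ for ARC. Above these thresholds we find the exact worst-case orders. Below them, with exact steps and a standard parameter update, even linear convergence can fail, and the worst-case number of iterations needed to reach residual $\epsilon$ grows like $\log^2(1/\epsilon)$. We also prove that no iteration whose step depends only on the current residual vector and Jacobian is locally Q-superlinear on all continuously differentiable problems satisfying the error bound. A variant of ARQ that stores one more scalar does have this property.

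**Keywords:** Nonlinear least-squares problems, regularized models, error bound condition, Hölder continuity, lower bounds.

## 1. Introduction

We study the limits of fast local convergence of adaptive regularized methods for the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$ and a nonempty set of zeros $\mathcal S$.

Two methods are considered. ARQ adds a quadratic term to the norm of the linearized residual [4, 14], and ARC adds a cubic term to the Gauss-Newton model [7, 12]. Bellavia and Morini [5] proved that both converge Q-quadratically when $\|F\|$ provides a local error bound, $J$ is Lipschitz continuous, and the regularization parameter stays between two positive constants. Their result parallels the theory of Levenberg-Marquardt methods [10, 17]. It says that the error bound can replace the full rank condition at no cost in the order of convergence.

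One may expect the same for rougher Jacobians. At a full rank solution a $\nu$-Hölder Jacobian gives order $1+\nu$, and in global complexity theory adaptive regularization adjusts itself to an unknown Hölder exponent [8].

The local results available under error bounds give sufficient conditions. The framework of Fischer [11] assumes steps proportional to the distance from $\mathcal S$. Ahookhosh et al. [2] prove superlinear convergence of Levenberg-Marquardt methods whose parameter is a power of the residual, with an exponent restricted in terms of $\nu$; see also [16]. Lee and Wright [13] allow a merely uniformly continuous Jacobian in a regularized Newton method for generalized equations, if the damping decays slowly enough. The recent lower bounds of Yudin and Gasnikov [18] concern global complexity with a Lipschitz Jacobian.

We show that the expectation is false. Under the error bound, with a $\nu$-Hölder Jacobian and a positive lower bound on the regularization parameter, the worst-case behaviour is as follows.

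| | ARQ | ARC |
|---|---|---|
| threshold $\nu_*$ | $\sqrt2-1$ | $\sqrt{3/2}-1$ |
| exact order for $\nu>\nu_*$ | $\frac12(1+\nu)^2$ | $\min\{1+\nu,\frac23(1+\nu)^2\}$ |
| iterations to residual $\epsilon$ for $\nu=\nu_*$ | $\Theta(\log\frac1\epsilon)$ | $\Theta(\log\frac1\epsilon)$ |
| iterations to residual $\epsilon$ for $\nu<\nu_*$ | $\Theta(\log^2\frac1\epsilon)$ | $\Theta(\log^2\frac1\epsilon)$ |

The upper bounds hold for every admissible parameter update and assume no upper bound on the parameter. For $\nu\ge\nu_*$ the lower bounds are attained on one problem by every admissible update, from every sufficiently close starting point outside $\mathcal S$. For $\nu<\nu_*$ the same construction rules out superlinear convergence for every update. The $\log^2$ lower bound is proved for exact steps and the update rule used in the experiments of [7]. On that example the methods are asymptotically slower than steepest descent.

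A second lower bound does not depend on the model. No method of the form $x_{k+1}=x_k+P(F(x_k),J(x_k))$ is locally Q-superlinear on all $C^1$ problems satisfying the error bound, whatever the map $P$. Newton's method has this form and is Q-superlinear at all nonsingular zeros of $C^1$ maps, so the result separates the error bound from the full rank condition. To our knowledge these lower bounds are new.

In §2 we state the algorithms and the assumptions. The upper bounds are derived in §3 and the matching examples are built in §4. In §5 we treat methods without memory and show that one additional scalar overcomes their limitation. Conclusions are drawn in §6.

**Notations.** Norms are Euclidean, $g=J^TF$, and $F_k,J_k,g_k$ are values at $x_k$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and denote the real inner product by $\langle\cdot,\cdot\rangle$. The coordinate vectors of $\mathbb C^N$ are $\mathbf e_0,\dots,\mathbf e_{N-1}$. The letters $c,C$ denote positive constants that do not depend on the iteration and may change from line to line. Finally, $\mathcal N(\epsilon)$ is the first $k$ with $\|F_k\|\le\epsilon$. Constants in asymptotic bounds may depend on the problem and on the sequence considered.

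## 2. The algorithms and the error bound condition

Let $a=1$ for ARQ and $a=2$ for ARC, and put $c_1=1$, $c_2=1/3$. The two models are

$$m_k(p)=\frac1a\|F_k+J_kp\|^a+c_a\sigma_k\|p\|^{a+1}. \tag{2.1}$$

For $\lambda\ge0$ let $p(\lambda)$ be the minimum norm solution of $(J_k^TJ_k+\lambda I)p=-g_k$. By [5, Lemmas 2.1 and 2.2], if $g_k\ne0$ then $m_k$ has the unique minimizer $p_k^*=p(\lambda_k^*)$, where, with $r_k^*=F_k+J_kp_k^*$,

$$\lambda_k^*=2\sigma_k\|r_k^*\|\quad\text{(ARQ)},\qquad \lambda_k^*=\sigma_k\|p_k^*\|\quad\text{(ARC)}. \tag{2.2}$$

We consider the iteration analyzed in [5, §4].

> **Algorithm 2.1: $k$th iteration of ARQ and ARC**
>
> The constants are $0<\eta_1<\eta_2<1$, $1<\gamma_1\le\gamma_2$, $\kappa\ge1$ and $\sigma_{\min}>0$. The input is $x_k$ and $\sigma_k\ge\sigma_{\min}$. Stop if $g_k=0$.
>
> **Step 1.** Find $p_k=p(\lambda_k)$ with $\lambda_k^*/\kappa\le\lambda_k\le\kappa\lambda_k^*$ and $m_k(p_k)\le\min_{t\ge0}m_k(-tg_k)$.
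>
> **Step 2.** Let $\pi_k=m_k(0)-m_k(p_k)$ and $\rho_k=\big(\|F_k\|^a-\|F(x_k+p_k)\|^a\big)/(a\pi_k)$.
>
> **Step 3.** If $\rho_k\ge\eta_1$, accept the step: $x_{k+1}=x_k+p_k$. Otherwise let $x_{k+1}=x_k$.
>
> **Step 4.** Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k\ge\eta_2$ (very successful), in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$ (successful), and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise (unsuccessful).

A *run* is a sequence produced by any admissible choices in Steps 1 and 4. The step is *exact* if $p_k=p_k^*$. Statements about rates refer to infinite runs.

Let $r_k=F_k+J_kp_k$. Along the singular vectors belonging to a singular value $\varsigma>0$ of $J_k$, the components of $p(\lambda)$ and $F_k+J_kp(\lambda)$ are proportional to $1/(\varsigma^2+\lambda)$ and $\lambda/(\varsigma^2+\lambda)$. The other components do not depend on $\lambda$. Hence

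$$J_k^Tr_k=-\lambda_kp_k,\qquad \|r_k\|\le\min\{\|F_k\|,\kappa\|r_k^*\|\},\qquad \kappa^{-1}\|p_k^*\|\le\|p_k\|\le\kappa\|p_k^*\|. \tag{2.3}$$

Since $0<a\pi_k\le\|F_k\|^a$, we also have

$$\|F(x_k+p_k)\|\le(1-\eta_2)\|F_k\|\quad\Longrightarrow\quad\rho_k\ge\eta_2. \tag{2.4}$$

ASSUMPTION 2.1. *$F$ is continuously differentiable, $x^*\in\mathcal S$, and there is $\alpha>0$ such that $\operatorname{dist}(x,\mathcal S)\le\alpha\|F(x)\|$ on a closed ball $B$ centered at $x^*$.*

Let $M>0$ bound $\|J\|$ on $B$, and let $\omega(t)=\sup\{\|J(x)-J(y)\|:x,y\in B,\ \|x-y\|\le t\}$. Then $\omega(t)\to0$ as $t\to0$, and

$$\|F(x+p)-F(x)-J(x)p\|\le\omega(\|p\|)\|p\|,\qquad x,\ x+p\in B. \tag{2.5}$$

We write $E_k=\omega(\|p_k\|)\|p_k\|$.

ASSUMPTION 2.2. *There are $L>0$ and $\nu\in(0,1]$ such that $\omega(t)\le Lt^\nu$.*

The relevant exponents are

$$b=\frac{a(1+\nu)}{a+1},\qquad q=(1+\nu)\min\{1,b\},\qquad \nu_*=\sqrt{1+1/a}-1. \tag{2.6}$$

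Note that $q-1$ has the sign of $\nu-\nu_*$. We need one standard consequence of the error bound.

LEMMA 2.1. *Under Assumption 2.1, $\|F(x)\|\le2\alpha\|g(x)\|$ for all $x$ near $x^*$.*

*Proof.* Let $\bar x\in\mathcal S$ be nearest to $x$ and $d=\|x-\bar x\|$. By (2.5), $\|F-J(x-\bar x)\|\le\omega(d)d$, where $F$ and $J$ are evaluated at $x$. Taking the inner product with $F$ gives

$$\|F\|^2\le d\,(\|g\|+\omega(d)\|F\|)\le\alpha\|F\|(\|g\|+\omega(d)\|F\|).$$

Near $x^*$ we have $\alpha\omega(d)\le1/2$. □

## 3. Upper bounds for ARQ and ARC

The tools in this section are familiar. We use a length estimate of Łojasiewicz type as in [1], a comparison with the step to the nearest solution as in [17], and a bound on the new gradient as in [2].

### 3.1. Continuous Jacobian

Put $s_k=\sigma_k\|F_k\|$ and $\mu_k=\min\{1,s_k^{-1/a}\}$.

LEMMA 3.1. *Let Assumption 2.1 hold. For $x_k$ near $x^*$ the following hold, with constants and neighbourhoods independent of $\sigma_k\ge\sigma_{\min}$.*

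*i) $\|p_k\|\le C\|F_k\|s_k^{-1/a}$ and $\|p_k\|\le C\mu_k\|F_k\|^{1/2}$.*

*ii) $\pi_k\ge c\mu_k\|F_k\|^a$.*

*iii) There is $c_0>0$ such that iteration $k$ is very successful whenever $E_k\le c_0\mu_k\|F_k\|$.*

*iv) For each $\bar s>0$, iteration $k$ is very successful if $s_k\ge\bar s$ and $x_k$ lies in a neighbourhood of $x^*$ that depends on $\bar s$.*

*Proof.* From $m_k(p_k)\le m_k(0)$ we get

$$c_a\sigma_k\|p_k\|^{a+1}\le\tfrac1a(\|F_k\|^a-\|r_k\|^a)\le\min\{\|F_k\|^a,\ M\|F_k\|^{a-1}\|p_k\|\}.$$

The second entry of the minimum gives the first bound in i). The first entry and $\sigma_k\ge\sigma_{\min}$ give $\|p_k\|\le C\|F_k\|^{1/2}$. Together they give the second bound. In particular $x_k+p_k\in B$.

For ii), let $p=-t\|F_k\|g_k/\|g_k\|$ with $0<t\le1/(2\alpha M^2)$. By Lemma 2.1,

$$\|F_k+J_kp\|^2\le(1-t/\alpha+M^2t^2)\|F_k\|^2\le\big(1-t/(2\alpha)\big)\|F_k\|^2.$$

Step 1 therefore implies $\pi_k\ge t\|F_k\|^a\big(1/(4\alpha)-s_kt^a\big)$. Choose $t=\min\{1/(2\alpha M^2),(8\alpha s_k)^{-1/a}\}$.

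Claim iii) follows from ii) and

$$1-\rho_k\le\frac{\|F(x_k+p_k)\|^a-\|r_k\|^a}{a\pi_k}\le\frac{E_k(\|F_k\|+E_k)^{a-1}}{\pi_k}.$$

If $s_k\ge\bar s$, then i) gives $\|p_k\|\le C'\mu_k\|F_k\|$ with $C'$ depending on $\bar s$. Since $\omega(\|p_k\|)\to0$ as $x_k\to x^*$, claim iv) follows from iii). □

THEOREM 3.2. *Let Assumption 2.1 hold. For every neighbourhood $V$ of $x^*$ there is a neighbourhood $U$ such that a run entering $U$ stays in $V$ and converges to, or stops at, a point of $\mathcal S$. Along such a run $\mu_k$ is bounded away from zero, every accepted step taken after entering $U$ reduces $\|F\|$ by at least a fixed factor, and $\mathcal N(\epsilon)=O(\log^2(1/\epsilon))$. In particular, a run with limit point $x^*$ converges to $x^*$.*

*Proof.* Shrink $V$ so that Lemmas 2.1 and 3.1 hold in $V$, with $\bar s=1$. An accepted step from $x_k\in V$ satisfies

$$\|F_k\|-\|F_{k+1}\|\ge\eta_1\pi_k/\|F_k\|^{a-1}\ge c\mu_k\|F_k\|. \tag{3.1}$$

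With Lemma 3.1 i), this gives

$$\|x_{k+1}-x_k\|\le C\big(\|F_k\|^{1/2}-\|F_{k+1}\|^{1/2}\big),$$

which also holds for rejected steps. Summing, we see that for small $U$ the run stays in $V$ and has finite length. If it stops, it stops in $\mathcal S$ by Lemma 2.1.

If $s_k\ge1$ the iteration is very successful. Hence $s_{k+1}\le\max\{s_k,\gamma_2\}$, so $\mu_k$ is bounded away from zero and (3.1) gives the fixed reduction factor. An unsuccessful iteration requires $\sigma_k<1/\|F_k\|$. While $\|F_k\|>\epsilon$, there can thus be only $O(\log(1/\epsilon))$ consecutive unsuccessful iterations, and only $O(\log(1/\epsilon))$ accepted steps. This proves the bound on $\mathcal N(\epsilon)$, and with it $F_k\to0$. □

### 3.2. Hölder continuous Jacobian

Let Assumption 2.2 hold as well, and let $\bar x_k\in\mathcal S$ be nearest to $x_k$. For $x_k$ near $x^*$, (2.5) and the error bound give

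$$m_k(p_k^*)\le m_k(\bar x_k-x_k)\le C\big(\|F_k\|^{a(1+\nu)}+\sigma_k\|F_k\|^{a+1}\big).$$

By (2.1) and (2.3) it follows that

$$\begin{aligned}\|p_k\|+\|p_k^*\|&\le C\big(\|F_k\|+\sigma_k^{-1/(a+1)}\|F_k\|^b\big),\\ \|r_k\|+\|r_k^*\|&\le C\big(\|F_k\|^{1+\nu}+\sigma_k^{1/a}\|F_k\|^{1+1/a}\big).\end{aligned} \tag{3.2}$$

Moreover, for an accepted step we have $g_{k+1}=(J_{k+1}-J_k)^TF_{k+1}+J_k^T(F_{k+1}-r_k)-\lambda_kp_k$. Under Assumption 2.1 alone, this yields

$$\|g_{k+1}\|\le\omega(\|p_k\|)\|F_{k+1}\|+ME_k+\lambda_k\|p_k\|. \tag{3.3}$$

THEOREM 3.3. *Let Assumptions 2.1 and 2.2 hold, and let $x^*$ be a limit point of a run.*

*i) If $\nu>\nu_*$, then $\|F_{k+1}\|\le C\|F_k\|^q$ and $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^q$ for large $k$.*

*ii) If $\nu=\nu_*$, then $\mathcal N(\epsilon)=O(\log(1/\epsilon))$.*

*Proof.* By Theorem 3.2, $x_k\to x^*$ and $\inf\mu_k>0$. By (3.2),

$$E_k/\|F_k\|\le C\big(\|F_k\|^\nu+\sigma_k^{-(1+\nu)/(a+1)}\|F_k\|^{b(1+\nu)-1}\big). \tag{3.4}$$

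In case i) we have $b(1+\nu)>1$, so the right-hand side tends to zero. By Lemma 3.1 iii) all late iterations are very successful, and $\sigma_k$ is bounded. Then $\lambda_k\le C(\|F_k\|+\|p_k\|)$ by (2.2) and (2.3). Lemma 2.1, (3.3) and (3.2) give

$$\|F_{k+1}\|\le C(\|F_k\|+\|p_k\|)^{1+\nu}\le C\|F_k\|^q. \tag{3.5}$$

With $e_k=\|x_k-x^*\|$ we obtain

$$e_{k+1}\le\sum_{j>k}\|p_j\|\le C\|F_{k+1}\|^{\min\{1,b\}}\le C(\|F_k\|+\|p_k\|)^q\le C(e_k+e_{k+1})^q.$$

Since $q>1$, this forces $e_{k+1}\le e_k$ for large $k$, and i) follows.

In case ii) we have $b(1+\nu)=1$. By (3.4), late iterations are very successful whenever $\sigma_k$ exceeds a fixed constant. Hence $\sigma_k$ is bounded, and so is the number of consecutive unsuccessful iterations. The claim follows from the fixed reduction factor in Theorem 3.2. □

If $J(x^*)$ has full rank, then $\|p_k\|\le\|J_k^+\|\|F_k\|\le C\|F_k\|$, and the argument leading to (3.5) gives order $1+\nu$ for every $\nu>0$. Any loss relative to this order is therefore due to rank deficiency.

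## 4. Lower bounds for ARQ and ARC

Near a rank-deficient solution, a small singular value can produce a long step tangent to $\mathcal S$. A related effect in trust-region subproblems is studied in [15]. If $\mathcal S$ is rough, such a step ends far from $\mathcal S$. Our main examples have the form

$$F(u,y)=\big(w,\ H(w,y)\big),\qquad w=u-\varphi(y), \tag{4.1}$$

where $y\in\mathbb R$, the maps $\varphi$ and $H$ are $C^1$, $\varphi(0)=0$ and $H(0,y)=0$. Then $\mathcal S$ is the graph of $\varphi$ and $\operatorname{dist}((u,y),\mathcal S)\le\|w\|\le\|F(u,y)\|$. Thus Assumption 2.1 holds at every solution, with $\alpha=1$.

Assumption 2.2 holds if $\varphi'$ and $DH$ are locally $\nu$-Hölder. For $DH$ it suffices that $H$ be smooth where $w\neq0$ and satisfy, on bounded sets,

$$\|D^lH(w,y)\|\le C\|w\|^{1+\nu-l},\qquad l=0,1,2. \tag{4.2}$$

Indeed, for two points at distance $t$, use the bound with $l=2$ if one of them has $\|w\|\ge2t$, and the bound with $l=1$ otherwise.

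### 4.1. An example that is slow from every nearby starting point

We first construct a curve that is rough at every point and every scale. The device of distributing a lacunary series among finitely many coordinates is due to Assouad [3].

LEMMA 4.1. *For $0<\nu<1$ there are $N$, $C_\varphi$ and $\varphi:\mathbb R\to\mathbb C^N$ such that $\varphi(0)=0$, $\varphi'$ is bounded and $\nu$-Hölder, and*

$$\tfrac1{12}|t|^{1+\nu}\le\|\varphi(y+t)-\varphi(y)-t\varphi'(y)\|\le C_\varphi|t|^{1+\nu},\qquad y\in\mathbb R,\ |t|\le1.$$

*Proof.* Let

$$\varphi(y)=\sum_{j\ge0}2^{-j(1+\nu)}\big(\exp(i2^jy)-1\big)\,\mathbf e_{j\bmod N}.$$

The differentiated series converges uniformly, and

$$\|\varphi'(y+t)-\varphi'(y)\|\le\sum_{j\ge0}2^{-j\nu}\min\{2,2^j|t|\}\le C_\varphi|t|^\nu.$$

This gives the upper bound.

For $t\neq 0$, the $j$th term of the Taylor remainder has modulus $|t|^{1+\nu}\Psi(2^j|t|)$, where

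$$\Psi(z)=z^{-1-\nu}|\exp(iz)-1-iz|\le\min\{\tfrac12z^{1-\nu},\,2z^{-\nu}\}.$$

Choose $j\ge0$ with $z=2^j|t|\in(1/2,1]$. Since $1-\cos z\ge z^2/3$, we have $\Psi(z)\ge1/6$. The values of $\Psi$ for the other terms in the same coordinate sum to at most

$$\sum_{l\ge1}\big(\tfrac12\,2^{-lN(1-\nu)}+4\cdot2^{-lN\nu}\big),$$

which is at most $1/12$ for large $N$. □

THEOREM 4.2. *Fix ARQ or ARC, $\nu\in(0,1]$ and $\eta_2$, and let $\bar q=\max\{q,1\}$. There is a map $F$ satisfying Assumptions 2.1 and 2.2 at every solution, with $F(0)=0$, that has the following property. For every $\sigma_0$ and every choice of the remaining constants of Algorithm 2.1, there are a neighbourhood $U$ of $0$ and $c>0$ such that every run started in $U\setminus\mathcal S$ converges to a solution and satisfies*

$$\|F_{k+1}\|\ge c\|F_k\|^{\bar q}\qquad\text{for all }k\ge0.$$

*Proof.* By Theorem 3.2, runs started near $0$ converge and stay as close to $0$ as we wish.

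Suppose first that $b\ge1$, so that $\bar q=1+\nu$. Take $F(x)=x+x|x|^\nu$ on $\mathbb R$. For every $\lambda\ge0$, the point $x+p(\lambda)$ is a convex combination of $x$ and the Newton point $\nu x|x|^\nu/F'(x)$. These have the same sign, so $|x+p(\lambda)|\ge c|x|^{1+\nu}$, which proves the claim.

Now let $b<1$, so that $\nu<1/a$. Put $\beta=\max\{b,1/(1+\nu)\}<1$. Then $\bar q=\beta(1+\nu)<1+\nu$.

*The map.* Let $\chi$ be a smooth real function supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(z-j)^2=1$. With $\varphi$ from Lemma 4.1, fix $\theta>0$ such that

$$(16C_\varphi+1)\,\theta^{1+\nu}\le(1-\eta_2)/2. \tag{4.3}$$

Let $T_j=\theta\exp(\beta j)$. For $d>0$ put $\chi_j=\chi(\log d-j)$ and

$$h(d,y)=d^{1+\nu}\sum_{j\in\mathbb Z}\chi_j\exp\big(i\log d+iy/T_j\big)\,\mathbf e_{j\bmod2}\ \in\mathbb C^2,$$

and let $h(0,y)=0$. Define $F$ by (4.1) with $H(w,y)=h(\|w\|,y)$.

At most two terms of the sum are nonzero, and they lie in different coordinates. For these terms $T/3\le T_j\le3T$, where $T=\theta d^\beta$. Since $1/T\le C/d$ for bounded $d$, condition (4.2) holds. Differentiation gives $\|h\|=d^{1+\nu}$ and

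$$\langle h,h_y\rangle=0,\qquad\langle d\,h_d,h_y\rangle=d^{2+2\nu}\sum_j\frac{\chi_j^2}{T_j},\qquad\|h_y\|^2=d^{2+2\nu}\sum_j\frac{\chi_j^2}{T_j^2}. \tag{4.4}$$

*The step.* Let $x_k=(u,y)$, $d=\|w\|>0$ and $\sigma_k\in[\sigma_{\min},\sigma_0]$. The following estimates hold as $x_k\to0$, uniformly in $\sigma_k$ and in the admissible $\lambda_k$. We have $\|F_k\|=(1+o(1))d$. By (3.2) and (2.2),

$$\|r_k\|=O(d^{1+\nu}),\qquad\lambda_k=O(d^{2(1+\nu-b)}), \tag{4.5}$$

because $2(1+\nu-b)$ equals $1+\nu$ for ARQ and $b$ for ARC. As $\beta\ge b$, (4.4) shows that $\lambda_k=O(\|h_y\|^2)$.

Write $p_k=(v+t\varphi'(y),\,t)$. Then

$$r_k=\big(w+v,\ \ h+h_d\langle w,v\rangle/d+h_yt\big).$$

By (4.5), $\|w+v\|=O(d^{1+\nu})$, and so $\langle w,v\rangle/d=-(1+o(1))d$. The step minimizes $\|F_k+J_kp\|^2+\lambda_k\|p\|^2$. Differentiating this function with respect to $t$ at fixed $v$, and using $\langle h,h_y\rangle=0$, we find

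$$t\big(\|h_y\|^2+\lambda_k(1+\|\varphi'\|^2)\big)=(1+o(1))\langle d\,h_d,h_y\rangle-\lambda_k\langle v,\varphi'\rangle.$$

The last term contributes at most $\|v\|=o(T)$ to $|t|$. By (4.4), the quotient $\langle d\,h_d,h_y\rangle/\|h_y\|^2$ lies in $[T/3,3T]$. Since $\lambda_k=O(\|h_y\|^2)$, we conclude that

$$cT\le t\le4T.$$

*The new residual.* At $x_k+p_k$ the first block of $F$ is

$$w^+=(w+v)-\big(\varphi(y+t)-\varphi(y)-t\varphi'(y)\big).$$

Here $T^{1+\nu}=\theta^{1+\nu}d^{\bar q}$ and $\|w+v\|=o(d^{\bar q})$. Lemma 4.1 gives

$$c\,d^{\bar q}\le\|w^+\|\le(16C_\varphi+1)\theta^{1+\nu}d^{\bar q}.$$

Also $\|F(x_k+p_k)\|=(1+o(1))\|w^+\|$. By (4.3) and (2.4) the iteration is very successful. Hence $\sigma_{k+1}\le\sigma_0$, and the claim follows by induction. □

Since $F$ is locally Lipschitz, the errors are bounded below by a multiple of $\|F_k\|$. Thus the R-order of the iterates is also at most $\bar q$.

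### 4.2. Unsuccessful iterations and sublinear convergence

The remaining examples are obtained by interpolating prescribed data along a sequence, in the spirit of [6]. The next lemma does this while preserving the error bound. From now on $\psi:\mathbb R^2\to[0,1]$ is a smooth function that equals $1$ near $0$ and is supported in the ball of radius $1/3$.

LEMMA 4.3. *Let $0<\theta\le1/4$, $K\ge0$, $\nu\in(0,1]$ and $d_j=\theta^j$. For $j\ge j_0$ let $\xi_j,\varsigma_j,v_j,t_j$ satisfy*

$$0<\varsigma_j\le\xi_j\to0,\qquad|v_j|\le2d_j,\qquad t_j>0,\qquad\sum_jt_j<\infty,\qquad d_j/t_j\to0.$$

*Put $x^j=(u_j,y_j)=-\sum_{l\ge j}(v_l,t_l)$. There is a map $F:\mathbb R^2\to\mathbb R^2$ satisfying Assumption 2.1 at $0$ such that*

$$F(x^j)=\begin{pmatrix}d_j\\0\end{pmatrix},\qquad J(x^j)=\begin{pmatrix}1&0\\\xi_j&\varsigma_j\end{pmatrix}, \tag{4.6}$$

*and whose first component is $u-Ky^{1+\nu}$ for $y\ge0$. If $\xi_j=O(d_j^\nu)$ and $d_j=O(t_j^{1+\nu})$, then Assumption 2.2 holds too.*

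*Proof.* Note that $y_j\uparrow0$. Set $\varphi(y_j)=u_j-d_j$ and $\varphi'(y_j)=0$, and use cubic Hermite interpolation on each interval $[y_j,y_{j+1}]$. Let $\varphi$ be constant to the left of $y_{j_0}$, and equal to $Ky^{1+\nu}$ for $y\ge0$.

The increment of $\varphi$ over $[y_j,y_{j+1}]$ is at most $3d_j$ in modulus. So on this interval $|\varphi'|\le Cd_j/t_j$ and $|\varphi''|\le Cd_j/t_j^2$. It follows that $\varphi\in C^1$. If $d_j=O(t_j^{1+\nu})$, then $\varphi'$ is $\nu$-Hölder on each interval with a common constant. As it vanishes at every $y_j$ and at $0$, it is $\nu$-Hölder on $\mathbb R$.

Next, let

$$H(w,y)=\sum_{j\ge j_0}\psi\Big(\frac{w-d_j}{d_j},\frac{y-y_j}{d_j}\Big)\big(\xi_j(w-d_j)+\varsigma_j(y-y_j)\big).$$

The supports of the terms are disjoint. On the $j$th support we have $2d_j/3\le w\le4d_j/3$ and $\|D^lH\|\le C\xi_jd_j^{1-l}$ for $l=0,1,2$. Hence $H\in C^1$, and (4.2) holds if $\xi_j=O(d_j^\nu)$. The map (4.1) satisfies (4.6). □

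Fix $\gamma\in[\gamma_1,\gamma_2]$ and consider the following instance of Step 4, which is the form used in the experiments of [7]:

$$\sigma_{k+1}=\begin{cases}\max\{\sigma_{\min},\min\{\sigma_k,\|g_k\|\}\}&\text{if }\rho_k\ge\eta_2,\\ \sigma_k&\text{if }\eta_1\le\rho_k<\eta_2,\\ \gamma\sigma_k&\text{otherwise.}\end{cases} \tag{4.7}$$

THEOREM 4.4. *Consider ARQ or ARC with exact steps, the rule (4.7), and any $\sigma_0\ge\sigma_{\min}$. Let $0<\nu<\nu_*$. There are a map $F:\mathbb R^2\to\mathbb R^2$ satisfying Assumptions 2.1 and 2.2 at $0$ and a run converging to $0$ such that $\mathcal N(\epsilon)\ge c\log^2(1/\epsilon)$ for all small $\epsilon$. In particular, the run does not converge R-linearly.*

*Proof.* Since $\nu<\nu_*$, we have $b<1/(1+\nu)$ and $a\nu<1$. Fix $\delta$ and $0<\theta\le\min\{1/4,1-\eta_2\}$ such that

$$0<\delta<\min\Big\{1-a\nu,\ a\Big(\frac1{1+\nu}-b\Big)\Big\},\qquad\Gamma:=\frac1{1-\theta^{1/(1+\nu)}}<\gamma^{1/2}.$$

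*The data.* Let $j\ge j_0$ with $j_0$ large. Omitting the index $j$, put $d=\theta^j$, $\xi=d^\nu$ and $T=d^{1/(1+\nu)}$. Let $\hat\sigma$ be the largest number not exceeding $d^{-\delta}$ of the form $\sigma_{\min}\gamma^l$ with an integer $l\ge0$. For $j=j_0$ use $\sigma_0\gamma^l$ instead. Set

$$\varsigma=2\hat\sigma T\quad\text{(ARQ)},\qquad\varsigma=\hat\sigma T^2/(\xi d)\quad\text{(ARC)}.$$

Since $(\xi d)^a=d^{(a+1)b}$, in both cases

$$\frac{\varsigma d^b}{\xi d}=O\big(d^{\,a(1/(1+\nu)-b)-\delta}\big)=o(1). \tag{4.8}$$

In particular $\varsigma=o(\xi)$.

*The trial steps.* Let $p=(v,t)$ minimize the model with data (4.6) and parameter $\sigma\in[\sigma_{\min},\hat\sigma]$. We claim that, as $j\to\infty$ and uniformly in $\sigma$,

$$v=-(1+o(1))\,d,\qquad t=(1+o(1))\,T\,(\hat\sigma/\sigma)^{1/a}. \tag{4.9}$$

The model value at $(-d,0)$ is at most $(\xi d)^a+d^{a+1-\delta}\le2(\xi d)^a$. Hence $\|p\|=O(d^b)$, and the linearized residual $r=(r',r'')=(d+v,\ \xi v+\varsigma t)$ satisfies $\|r\|=O(\xi d)$. This proves the first part of (4.9). With (4.8) it also gives $r''=-(1+o(1))\xi d$.

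The first identity in (2.3) reads

$$r'+\xi r''+\lambda v=0,\qquad\varsigma r''+\lambda t=0.$$

Thus $t>0$ and $\lambda t=(1+o(1))\varsigma\xi d$.

For ARQ, $\lambda=2\sigma\|r\|=O(d^{1-\delta}\xi)=o(\xi)$. Then $r'=o(\xi d)$, so $\lambda=(2+o(1))\sigma\xi d$, and (4.9) follows.

For ARC, $\lambda=\sigma\|p\|$ gives $t\|p\|=(1+o(1))T^2\hat\sigma/\sigma$. Hence $\|p\|\ge(1+o(1))T$, while $|v|=o(T)$. Therefore $\|p\|=(1+o(1))t$, and (4.9) follows again.

*The map.* Let $(v_j,t_j)$ be the minimizer for $\sigma=\hat\sigma_j$. By (4.9), all hypotheses of Lemma 4.3 hold for large $j_0$, including those that give Assumption 2.2. Moreover $y_j=-(\Gamma+o(1))T_j$ and $|u_j|\le3d_j$.

If $\sigma\le\hat\sigma_j/\gamma$, the trial step $(v,t)$ from $x^j$ satisfies $y_j+t\ge c'T_j$, where $c'=(\gamma^{1/2}-\Gamma)/2$. The first component of $F$ at the trial point is then at most $5d_j-K(c')^{1+\nu}d_j$. Take $K=7/(c')^{1+\nu}$. Every such trial step increases $\|F\|$ and is rejected.

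*The run.* Start at $x^{j_0}$. At $x^j$ the parameter is multiplied by $\gamma$ until it equals $\hat\sigma_j$. The next trial point is $x^{j+1}$, and this iteration is very successful by (2.4). For large $j_0$ we have $\|g(x^j)\|=d_j\le\sigma_{\min}$, so (4.7) resets the parameter to $\sigma_{\min}$. For $j>j_0$ the number of rejections at $x^j$ is therefore

$$\log_\gamma(\hat\sigma_j/\sigma_{\min})=j\,\delta\log_\gamma(1/\theta)+O(1).$$

Summing over the indices with $\theta^j>\epsilon$ proves the claim. □

COROLLARY 4.5. *Consider ARQ or ARC with exact steps and the rule (4.7). Over all problems satisfying Assumptions 2.1 and 2.2 and all runs with limit point $x^*$, the worst-case growth of $\mathcal N(\epsilon)$ is $\log\log(1/\epsilon)$ if $\nu>\nu_*$, $\log(1/\epsilon)$ if $\nu=\nu_*$, and $\log^2(1/\epsilon)$ if $\nu<\nu_*$.*

*Proof.* Combine Theorems 3.2, 3.3, 4.2 and 4.4. □

For comparison, Lemma 2.1 and (2.5) show that the steepest descent step $-g_k/M^2$ reduces $\|F\|$ by a fixed factor near $x^*$. It therefore needs only $O(\log(1/\epsilon))$ iterations.

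The second logarithm comes from the abrupt decrease of $\sigma_k$ allowed in Step 4. If $\sigma_{k+1}/\sigma_k$ is bounded below, the bound $\sigma_k\le C/\|F_k\|$ from Theorem 3.2 limits the total number of rejections to $O(\log(1/\epsilon))$. By Theorem 4.2, however, no choice in Step 4 restores superlinear convergence.

## 5. Methods with and without memory

### 5.1. A lower bound for arbitrary steps

It is enough to work with $m=n=2$. A *memoryless method* is an iteration

$$x_{k+1}=x_k+P(F_k,J_k),$$

where $P:\mathbb R^2\times\mathbb R^{2\times2}\to\mathbb R^2$ is any map with $P(0,\cdot)=0$. No continuity of $P$ is assumed.

We call a method *locally Q-superlinear* at a zero $x^*$ of $F$ if, for every neighbourhood $V$ of $x^*$, all runs started close enough to $x^*$ stay in $V$ and either reach $\mathcal S$ or satisfy $\|F_{k+1}\|=o(\|F_k\|)$.

We first show that good behaviour on nonsingular problems forces $P$ to imitate Newton's method.

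LEMMA 5.1. *Suppose that a memoryless method is locally Q-superlinear at every nonsingular zero of every $C^1$ map $\mathbb R^2\to\mathbb R^2$. Then, for each nonsingular matrix $A$,*

$$P(z,A)=-A^{-1}z+o(\|z\|)\qquad\text{as }z\to0. \tag{5.1}$$

*Proof.* Let $G(x)=x+P(Ax,A)$ be the iteration map for $F(x)=Ax$. By hypothesis, the orbits of sufficiently small points remain as small as we wish, and they either reach $0$ or converge to $0$ Q-superlinearly. Suppose that (5.1) fails. Then there are $c>0$ and arbitrarily small points $z\ne0$ with $\|G(z)\|\ge c\|z\|$. Call these points *slow*. We splice pieces of their orbits into one run.

Let $\delta_j=1/(20+j)$ for $j\ge0$. We choose inductively slow points $z_j$ and integers $K_j\ge2$ with the following properties. The set $O_j=\{G^l(z_j):0\le l<K_j\}$ consists of $K_j$ distinct nonzero points. If $R_j$ is the least distance between two points of $O_j\cup\{0\}$, then

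$$\|G^{K_j}(z_j)\|\le\delta_jR_j,\qquad\|G^l(z_{j+1})\|\le\delta_jR_j\quad\text{for all }l\ge0.$$

The second inequality is met by taking $z_{j+1}$ small. For the first, note that the nonzero points of an orbit converging to $0$ are distinct. If the orbit of $z_j$ reaches $0$, let $K_j$ be the first index at which it does so; then $K_j\ge2$ because $z_j$ is slow. Otherwise, superlinear convergence gives $R_j=\|G^{K_j-1}(z_j)\|$ for all large $K_j$, and any sufficiently large $K_j$ will do.

Note that $R_{j+1}\le\delta_jR_j$. Define $w_j=\sum_{l\ge j}\big(z_{l+1}-G^{K_l}(z_l)\big)$. Then

$$\|w_j\|\le3\delta_jR_j,\qquad w_j+G^{K_j}(z_j)=w_{j+1}+z_{j+1}. \tag{5.2}$$

The balls of radius $R_j/3$ centered at the points of $w_j+O_j$ are disjoint and lie in $\{\|x\|>R_j/2\}$. All balls with a larger index lie in $\{\|x\|\le2\delta_jR_j\}$. Hence all these balls are disjoint, and they accumulate only at $0$. Set

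$$F(x)=Ax-\sum_{j\ge0}\ \sum_{z\in O_j}\psi\Big(\frac{x-w_j-z}{R_j}\Big)Aw_j.$$

On a ball of index $j$ the perturbation is $O(\delta_j\|x\|)$ and its derivative is $O(\delta_j)$. Thus $F\in C^1$, $F(0)=0$ and $J(0)=A$.

For $z\in O_j$ we have $F(w_j+z)=Az$ and $J(w_j+z)=A$, so the next iterate is $w_j+G(z)$. By (5.2), the run started at $w_j+z_j$ never reaches a zero, and it steps from $w_l+z_l$ to $w_l+G(z_l)$ for every $l\ge j$. The ratio of residual norms in these steps is at least $c/(\|A\|\|A^{-1}\|)$. Since $w_j+z_j\to0$, this contradicts the hypothesis. □

THEOREM 5.2. *Let $P$ satisfy (5.1) for every nonsingular $A$, and let $0<\theta\le1/4$. There are a map $F:\mathbb R^2\to\mathbb R^2$ satisfying Assumption 2.1 at $0$ and a run converging to $0$ with $\|F_{k+1}\|=\theta\|F_k\|>0$ for all $k$.*

*Proof.* For integers $l\ge1$ let

$$A_l=\begin{pmatrix}1&0\\1/l&1/l^2\end{pmatrix},\qquad\text{so that}\qquad-A_l^{-1}\begin{pmatrix}d\\0\end{pmatrix}=\begin{pmatrix}-d\\ld\end{pmatrix}.$$

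Let $d_j=\theta^j$. By (5.1) there are integers $j_1<j_2<\cdots$, with $j_l\ge l$, such that

$$\|P((d_j,0),A_l)-(-d_j,ld_j)\|\le d_j/2\qquad\text{for }j\ge j_l.$$

For $j_l\le j<j_{l+1}$ put $\xi_j=1/l$, $\varsigma_j=1/l^2$ and $(v_j,t_j)=P((d_j,0),A_l)$. Then

$$|v_j|\le2d_j,\qquad(l-\tfrac12)d_j\le t_j\le(j+1)d_j.$$

Hence $\sum t_j<\infty$ and $d_j/t_j\to0$, and Lemma 4.3 applies with $K=0$ and first index $j_1$. By (4.6), the points $x^j$ form a run. □

COROLLARY 5.3. *No memoryless method is locally Q-superlinear at every zero satisfying Assumption 2.1 of every $C^1$ map $\mathbb R^2\to\mathbb R^2$.*

*Proof.* Nonsingular zeros satisfy Assumption 2.1, so such a method would satisfy (5.1) by Lemma 5.1. The tails of the run in Theorem 5.2 start arbitrarily close to $0$ and converge only linearly. □

Condition (5.1) holds for every Levenberg-Marquardt method whose parameter is a function of $\|F_k\|$ tending to zero, however slowly. It also holds for the exact minimizers of (2.1) at a fixed $\sigma_k$, and for the Gauss-Newton model regularized by any power $\|p\|^\ell$ with $\ell>2$. Step 4 does not help these models. If $\sigma_0=\sigma_{\min}$ and $\theta\le1-\eta_2$, then by (2.4) all iterations in Theorem 5.2 are very successful, and the parameter never changes.

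### 5.2. One additional scalar suffices

We now show that Corollary 5.3 does not extend to methods with memory. Let

$$\zeta_k=\min_{j\le k}\|g_j\|/\|F_j\|.$$

Consider ARQ with exact steps, and insert before Step 1 the instruction

$$\sigma_k\leftarrow\max\Big\{\sigma_k,\ \frac{\zeta_k^2}{16\|F_k\|}\Big\}. \tag{5.3}$$

This ties the step length to the residual, as in trust-region methods whose radius tends to zero [9]. It uses no knowledge of $\alpha$, $\omega$ or the rank of $J(x^*)$.

THEOREM 5.4. *Let Assumption 2.1 hold. ARQ with exact steps and (5.3) is locally Q-superlinear at $x^*$. Every run with limit point $x^*$ converges to $x^*$ and satisfies, for large $k$,*

$$\|F_{k+1}\|\le C\,\omega(C\|F_k\|)\,\|F_k\|.$$

*Under Assumption 2.2 the residuals therefore converge with order $1+\nu$.*

*Proof.* Lemma 3.1 holds for every $\sigma_k\ge\sigma_{\min}$. The proof of Theorem 3.2 also remains valid, now with $s_{k+1}\le\max\{s_k,\gamma_2,\zeta_0^2/16\}$. So a run with limit point $x^*$ converges to it, and $\zeta_k\downarrow\zeta>0$ by Lemma 2.1.

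Since $s_k\ge\zeta^2/16$, Lemma 3.1 shows that $\|p_k\|\le C\|F_k\|$ and that all late iterations are very successful. These iterations reduce $\|F_k\|$ by a fixed factor, so the second entry in (5.3) eventually increases to infinity. Step 4 no longer increases the parameter. Consequently $s_k=\zeta_k^2/16$ for large $k$.

From $\sigma_k\|p_k\|^2\le\|F_k\|$ we get $2\sigma_k\|p_k\|\le2\sqrt{s_k}=\zeta_k/2$. By (2.2),

$$\lambda_k\|p_k\|=2\sigma_k\|p_k\|\|r_k\|\le\tfrac12\zeta_k(\|F_{k+1}\|+E_k).$$

Insert this bound and $\|g_{k+1}\|\ge\zeta_{k+1}\|F_{k+1}\|$ into (3.3). We obtain

$$\big(\zeta_{k+1}-\tfrac12\zeta_k-\omega(\|p_k\|)\big)\|F_{k+1}\|\le\big(M+\tfrac12\zeta_k\big)E_k.$$

The coefficient on the left tends to $\zeta/2$, which proves the estimate.

Finally, an infinite run started close to $x^*$ stays close and converges to a solution in the interior of $B$. Assumption 2.1 holds at that solution too, so the estimate applies to the run. □

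The scalar example in the proof of Theorem 4.2 shows that no choice of steps $p(\lambda_k)$ with $\lambda_k\ge0$ can guarantee an order above $1+\nu$.

## 6. Conclusion

We have determined how much smoothness the local convergence theory of [5] requires. Under the error bound, ARQ retains the full rank order $1+\nu$ on all problems only for $\nu=1$, and ARC only for $\nu\ge1/2$. Superlinear convergence ceases to be guaranteed at $\nu=\sqrt2-1$ and $\nu=\sqrt{3/2}-1$, respectively. Below these values, a standard parameter update can make the convergence sublinear.

For merely continuous Jacobians, no memoryless choice of the step guarantees Q-superlinear convergence. ARQ with exact steps does guarantee it once its parameter is made to grow like the reciprocal of the residual, with a coefficient learned from past iterates. The steps computed in Krylov subspaces in [5, §5] are not covered by the analysis of §§3–4, and their exact orders for Hölder Jacobians are not determined here.

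## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, **16**, 531–547, 2005.

[2] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, and P. T. Vuong. Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity. *Advances in Computational Mathematics*, **45**, 2771–2806, 2019.

[3] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, **111**, 429–448, 1983.

[4] S. Bellavia, C. Cartis, N. I. M. Gould, B. Morini, and Ph. L. Toint. Convergence of a regularized Euclidean residual algorithm for nonlinear least-squares. *SIAM Journal on Numerical Analysis*, **48**, 1–29, 2010.

[5] S. Bellavia and B. Morini. Strong local convergence properties of adaptive regularized methods for nonlinear least squares. *IMA Journal of Numerical Analysis*, **35**, 947–968, 2015.

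[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, **20**, 2833–2852, 2010.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. *Mathematical Programming*, **127**, 245–295, 2011.

[8] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Universal regularization methods: varying the power, the smoothness and the accuracy. *SIAM Journal on Optimization*, **29**, 595–615, 2019.

[9] J. Fan. Convergence rate of the trust region method for nonlinear equations under local error bound condition. *Computational Optimization and Applications*, **34**, 215–227, 2006.

[10] J. Fan and Y. Yuan. On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption. *Computing*, **74**, 23–39, 2005.

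[11] A. Fischer. Local behavior of an iterative framework for generalized equations with nonisolated solutions. *Mathematical Programming*, **94**, 91–124, 2002.

[12] N. I. M. Gould, M. Porcelli, and Ph. L. Toint. Updating the regularization parameter in the adaptive cubic regularization algorithm. *Computational Optimization and Applications*, **53**, 1–22, 2012.

[13] C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

[14] Yu. Nesterov. Modified Gauss-Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software*, **22**, 469–483, 2007.

[15] Q. Rebjock and N. Boumal. Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404, 2023.

[16] B. Symoens, M. Rahimi, and M. Ahookhosh. Inexact Levenberg-Marquardt methods under Hölder metric subregularity. arXiv:2507.16461, 2025.

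[17] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg-Marquardt method. *Computing Supplementa*, **15**, 2001.

[18] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
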